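# Computing the Strong Least Core Value of Integer-Valued Supermodular Games with Nearly Quadratically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong least core of a cooperative game consists of the value divisions that maximize the smallest loss of a deviating coalition. For supermodular games, Hatano and Yoshida expressed this loss as a minimum over partitions and copartitions. In this paper, we determine, up to polylogarithmic factors, how many coalition values are needed to evaluate that minimum. For a supermodular game with $n$ players and integer values of magnitude at most $M$, we give a randomized polynomial-time algorithm that computes the strong least core value exactly with $n^2\,\mathrm{polylog}(nM)$ value queries. With $n^2\,\mathrm{polylog}(nM/\xi)$ queries, it also finds a value division within distance $\xi$ of the strong least core. The same bounds hold when the required loss is weighted by a crossing supermodular penalty with values in $\{1,\dots,M\}$. We also show that every randomized algorithm for the strong least core value needs $\Omega(n^2)$ queries, even when $M=n^2$.

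## Introduction

When several firms run a joint service, they must divide its profit so that no group of them would do better alone. The divisions with this property form the *core*. If the game is *supermodular*, that is, if a player adds more to a larger coalition, then the core is nonempty (Shapley 1971), and we can ask for the division with the largest safety margin. Measuring the margin per coalition gives the *strong least core*, and measuring it per member gives the *weak least core* (Shapley and Shubik 1966).

Hatano and Yoshida (2017) characterized both margins for supermodular games. Their formulas range over exponentially many families of coalitions. In applications, learning the value of even one coalition may require solving a planning problem. It is therefore natural to ask how many coalitions must be evaluated.

The strong least core is the more difficult case. A cutting plane method, with $O(n)$ submodular minimizations per separation, uses $\tilde O(n^4)$ queries. We know of no published method that uses fewer than cubically many. Even for computing the margin of one given division, the standard bound is $\tilde O(n^3)$ (Graur et al. 2020).

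In this paper, we show that $\tilde O(n^2)$ queries suffice to compute the strong least core value of an integer-valued supermodular game, and that $\Omega(n^2)$ queries are necessary. The upper bound follows from a more general result: with $\tilde O(n^2)$ queries, we can decide whether the base polyhedron of an integer-valued crossing submodular function is empty. It therefore covers every positive integer-valued crossing supermodular penalty, including the one that defines the weak least core. Our algorithm is randomized, and its cost depends polylogarithmically on the magnitude of the values. The least core value is exact. The value division is approximate, with polylogarithmic dependence on the accuracy.

The main idea is to replace the $\tilde O(n)$ rounds of a cutting plane method by polylogarithmically many. For this purpose, we construct a valid inequality whose violation is within a factor $O(\log^2 n)$ of the $\ell_1$-distance from the current point to the feasible region. Such an inequality must in general combine many disjoint chains of coalitions. We show that enough of these chains can be confined to disjoint sets of players, where they can be found together at nearly quadratic cost.

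## Related Work

The characterizations of Hatano and Yoshida (2017) rest on a theorem of Fujishige (1984), for which polynomial-time algorithms are known (Frank and Tardos 1988; Naitoh and Fujishige 1992). Least cores of supermodular games can also be computed by the ellipsoid method (Faigle, Kern, and Kuipers 2001). The closest recent work is that of Maggiorano, Sosso, and Stauffer (2025), who improve the oracle complexity of an earlier combinatorial algorithm by a factor of $n^3$. Their algorithm is combinatorial and strongly polynomial, and ours is neither. However, each of their feasibility tests nests submodular minimizations inside another submodular minimization. Up to polylogarithmic factors, our entire algorithm meets the query bound for a single minimization given by Lee, Sidford, and Wong (2015) and Ene and Nguyen (2026).

The formula for the weak least core has the same form as the minimum sum-rate problem in communication for omniscience. Ding, Sadeghi, and Rakotoarivelo (2019) solve that problem with $O(n)$ parametric submodular minimizations. Graur et al. (2020) proved that minimizing a submodular function over nontrivial sets needs $\binom n2$ queries deterministically. Our lower bound adapts their idea of hiding a pair.

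We borrow several other ideas. Like Maggiorano, Sosso, and Stauffer (2025), we fix one player and split the constraints into two systems. Uncrossing a dual solution is classical (Edmonds and Giles 1977). Lemma 7 adapts the isolating cuts technique (Li and Panigrahi 2020; Abboud, Krauthgamer, and Trabelsi 2021), which Chekuri and Quanrud (2021) extended beyond graphs. Charging each element so that recursion over terminals produces small subproblems comes from approximation algorithms for directed minimum cuts (Mosenzon 2025; Quanrud 2025). Our merging of clusters under a budget is in the spirit of Bateni, Hajiaghayi, and Marx (2011).

## Preliminaries

Let $V$ be a set of $n\ge2$ elements. A subset is *nontrivial* if it is neither $\emptyset$ nor $V$. We write $x(S)=\sum_{v\in S}x(v)$. A *copartition* is the family of complements of the parts of a partition. Consider the inequality
$$f(S)+f(T)\ge f(S\cap T)+f(S\cup T).$$
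The function $f$ is *submodular* if it always holds, *intersecting submodular* if it holds when $S\cap T\ne\emptyset$, and *crossing submodular* if it holds when $S\cap T\neq\emptyset$ and $S\cup T\ne V$. Reversing it defines the supermodular counterparts. Intersecting submodular functions need only be defined on nonempty sets. A nonnegative one satisfies
$$f(S\cup T)\le f(S)+f(T)\quad\text{if } S\cap T\neq\emptyset. \tag{1}$$

The parameter $M\ge1$ is a known bound on the input values, and $\xi\in(0,1]$ is an accuracy. We take $\xi=1$ when only the least core value is wanted. The notation $\tilde O$ hides factors polynomial in $\log(nM/\xi)$. All our algorithms run in polynomial time and succeed *with high probability*, that is, with probability at least $1-(nM/\xi)^{-c}$ for any prescribed constant $c$. A number, vector, or function is *short* if its values are fractions of $\tilde O(1)$ bits with a known common denominator.

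We use the following standard facts.

* **Convex minimization** (Vaidya 1996; Lee, Sidford, and Wong 2015). Consider an explicitly given polytope in $[0,H]^d$ that contains a cube of side $1/2$. A convex function on it can be minimized, within $\gamma$ times its range, in polynomial time with $O(d\log(dH/\gamma))$ evaluations of the function and a subgradient.
* **Submodular minimization.** The Lovász extension of a submodular function on $d$ elements is convex, and a subgradient costs $O(d)$ queries (Lovász 1983). Hence a short submodular function can be minimized exactly with $\tilde O(d^2)$ queries (Lee, Sidford, and Wong 2015). Adding or subtracting a tiny multiple of $|S|$ gives the minimal or maximal minimizer.
* **Multiplicative weights** (Arora, Hazan, and Kale 2012). Given $d\ge2$ experts and adaptively chosen losses in $[-1,1]$, we can choose mixtures of experts whose average loss over $K$ rounds exceeds that of the best expert by $O(\sqrt{(\log d)/K})$.

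### Cooperative Games

A *supermodular game* is a pair $(V,\nu)$ with $\nu$ supermodular and $\nu(\emptyset)=0$. A query returns $\nu(S)$ for a chosen $S$. A *value division* is a vector $x\in\mathbb R^V$ with $x(V)=\nu(V)$.

A *penalty* is a positive function $\delta$ on the nontrivial sets. Let $\epsilon^*$ be the largest $\epsilon$ for which some value division satisfies
$$x(S)\ge\nu(S)+\epsilon\,\delta(S)\quad\text{for all nontrivial } S. \tag{2}$$
The divisions that attain $\epsilon^*$ form the *$\delta$-least core*. With the sign convention of Hatano and Yoshida (2017), its *value* is $-\epsilon^*$. The strong and weak least cores correspond to $\delta(S)=1$ and $\delta(S)=|S|$. Since the core is nonempty, $\epsilon^*\ge0$.

## Query Complexity of Least Cores

In this section, we derive our main results from two lemmas, which are proved in the later sections. For a crossing submodular function $h$, let
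$$B(h)=\{x\in\mathbb R^V\mid x(V)=h(V),\ x(S)\le h(S)\text{ for all nontrivial }S\}.$$

**Theorem 1** (Fujishige 1984). *The polyhedron $B(h)$ is nonempty if and only if $\sum_{S\in\mathcal S}h(S)\ge h(V)$ for every partition $\mathcal S$ of $V$ into nontrivial sets, and $\sum_{S\in\mathcal S}h(S)\ge(|\mathcal S|-1)h(V)$ for every such copartition.*

Fix $o\in V$ and let $W=V\setminus\{o\}$. We extend each $x\in\mathbb R^W$ to $V$ by $x(o)=h(V)-x(W)$. This identifies $B(h)$ with a polytope $Q\subseteq\mathbb R^W$. Let $\mathrm{dist}(x)$ be the $\ell_1$-distance from $x$ to $Q$ in $\mathbb R^W$.

Given $x$, put $g(S)=h(S)-x(S)$ for nontrivial $S$, and $g(\emptyset)=g(V)=0$. For nonempty $S\subseteq W$, put
$$u^+(S)=g(S),\qquad u^-(S)=g(V\setminus S).$$
Both functions are intersecting submodular on $W$. A vector $y$ belongs to $Q$ if and only if
$$\pm(x-y)(S)\ge-u^\pm(S)\quad\text{for all nonempty }S\subseteq W\text{ and both signs}. \tag{3}$$

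A *cut at $x$ of depth $\varphi$* is a vector $w\in[-1,1]^W$ with $\langle w,x-y\rangle\ge\varphi$ for all $y\in Q$. Its depth is at most $\mathrm{dist}(x)$. Let $\Delta^\pm$ be the maximum of $-\sum_{S\in\mathcal S}u^\pm(S)$ over possibly empty families $\mathcal S$ of disjoint nonempty subsets of $W$. By (3), a maximizing family gives a cut of depth $\Delta^\pm$.

**Lemma 2.** *Let $u$ be a short intersecting submodular function on at most $n$ elements. With $\tilde O(n^2)$ queries, we can find a possibly empty family of disjoint nonempty sets that minimizes the sum of the values of $u$.*

**Lemma 3.** *There is $\alpha=O(\log^2n)$ with the following property. Given short $h$, $x$, and $\zeta>0$, we can compute a cut at $x$ and its depth $\varphi$ with $\tilde O(n^2)$ queries. If $Q\neq\emptyset$, then $\varphi\ge\mathrm{dist}(x)/\alpha-\zeta$ with high probability.*

These lemmas give an algorithmic form of Theorem 1.

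**Theorem 4.** *Let $h$ be a short crossing submodular function. A randomized algorithm decides whether $B(h)$ is empty with $\tilde O(n^2)$ queries, with high probability. If $B(h)\ne\emptyset$, it also finds $x$ with $x(V)=h(V)$ within $\ell_1$-distance $\xi$ of $B(h)$.*

*Proof.* Scale $h$ to be integer-valued, with $|h|\le M'$. Suppose first that $Q\ne\emptyset$. Each $y\in Q$ satisfies $h(V)-h(V\setminus\{v\})\le y(v)\le h(\{v\})$, so $\mathrm{dist}(0)\le2nM'$.

We show how to pass from $x_0$ with $\mathrm{dist}(x_0)\le R$ to a point at distance at most $R/2$. Run multiplicative weights with the points $x_0\pm R\mathbf 1_{\{v\}}$, $v\in W$, as experts. In round $j$, let $x_j$ be the current mixture, rounded to a short dyadic vector with $\ell_1$-error at most $R/(8\alpha)$. Apply Lemma 3 with $\zeta=R/(4\alpha)$ to obtain a cut $w_j$ at $x_j$ of depth $\varphi_j$. Give expert $p$ the loss $\langle w_j,p-x_0\rangle/R$.

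Some $y\in Q$ is a convex combination of the experts. Hence, after $K=O(\alpha^2\log n)$ rounds,
$$\frac1K\sum_j\varphi_j\le\frac1K\sum_j\langle w_j,x_j-y\rangle\le\frac R{8\alpha}+\frac R{8\alpha}.$$
The point with the smallest $\varphi_j$ therefore satisfies $\mathrm{dist}(x_j)\le\alpha(\varphi_j+\zeta)\le R/2$. After $\tilde O(1)$ halvings, we obtain $x$ with $\mathrm{dist}(x)\le\min\{\xi/2,1/(2n)\}$. Restoring the coordinate $o$ at most doubles the distance.

Without knowing whether $Q$ is empty, we run the same fixed number of rounds. We then compute $\Delta^\pm$ at the final point by Lemma 2, and answer "nonempty" if both are at most $1/(2n)$. If $Q\ne\emptyset$, the test passes because $\Delta^\pm\le\mathrm{dist}(x)$. Conversely, if it passes, then $x(S)\le h(S)+1/(2n)$ for every nontrivial $S$. A partition or copartition has at most $n$ members, so each inequality of Theorem 1 holds up to an error of $1/2$. By integrality it holds exactly. □

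**Theorem 5.** *Let $(V,\nu)$ be an integer-valued supermodular game with $|\nu|\le M$, and let $\delta$ be a crossing supermodular penalty with values in $\{1,\dots,M\}$.*

*(a) With high probability, a randomized polynomial-time algorithm computes the $\delta$-least core value exactly with $n^2\,\mathrm{polylog}(nM)$ queries to $\nu$ and $\delta$. With $n^2\,\mathrm{polylog}(nM/\xi)$ queries, it also finds a value division within $\ell_1$-distance $\xi$ of the $\delta$-least core.*

*(b) For $n\ge4$, every algorithm that computes the strong least core value with probability at least $2/3$ makes at least $n(n-1)/6$ queries in expectation on some supermodular game with values in $\{0,\dots,n^2\}$.*

*Proof.* (a) For $\epsilon\ge0$, let $h_\epsilon(S)=-\nu(S)-\epsilon\delta(S)$ for nontrivial $S$, and $h_\epsilon(V)=-\nu(V)$. This function is crossing submodular, and the value divisions satisfying (2) form $-B(h_\epsilon)$. By Theorem 1, $\epsilon^*$ is an integer divided by $\sum_{S\in\mathcal S}\delta(S)\le nM$ for some partition or copartition $\mathcal S$. Any partition into two parts gives $\epsilon^*\le2M$.

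Using Theorem 4, bisect $[0,2M]$ until the interval has length less than $(nM)^{-2}$. It then contains only one fraction with denominator at most $nM$, which we recover by continued fractions. Applying Theorem 4 to $h_{\epsilon^*}$ gives the value division.

(b) Let $f(\emptyset)=f(V)=0$, let $f(S)=n$ if $|S|=1$, and let $f(S)=2n-|S|$ otherwise. This is a concave function of $|S|$, so it is submodular. For a pair $P=\{a,b\}$, obtain $f_P$ by lowering the value at $P$ to $n-1$.

To see that $f_P$ is submodular, it suffices to compare $P$ with an incomparable set $T$. If $T\cap P=\emptyset$, then $f_P(P)+f(T)\ge2n-1\ge f(P\cup T)$. If $T\cap P=\{a\}$, then $|T|\ge2$, and $f(T\cup\{b\})-f(T)\le-1=f_P(P)-f(\{a\})$.

The games $\nu(S)=n|S|-f(S)$ and $\nu_P(S)=n|S|-f_P(S)$ are supermodular and have values in $\{0,\dots,n^2\}$. For $\nu$, paying $n$ to every player shows that $\epsilon^*\ge n$. For $\nu_P$, summing (2) over $P$ and the other singletons gives $(n-1)\epsilon^*\le n(n-1)-1$. The two games thus have different answers, but they differ only at $P$. On input $\nu$, the algorithm must therefore query each pair with probability at least $1/3$. □

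## Deep Cuts

In this section, we prove Lemma 3, assuming Lemma 2. We fix $x$ and put $m=\lceil\log_2n\rceil$ and $H_0=2^{m+1}$.

### Definitions

A *tower of height $H$* is a pair $z=(z^+,z^-)$ of vectors in $[0,H]^V$ with $\|z^+-z^-\|_\infty\le2$. Towers are closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. Define
$$E(z)=\int_0^\infty\Big(g(\{z^+>\theta\})+g(V\setminus\{z^->\theta\})\Big)\,d\theta .$$
For $t\in D\subseteq W$, let $\mathcal Z(t,D,H)$ be the set of towers of height $H$ such that both vectors vanish outside $D$ and attain their maximum at $t$. Put
$$\Phi(t,D,H)=\max\{-E(z)\mid z\in\mathcal Z(t,D,H)\}\ge0 .$$

Every nonempty level set of such a tower contains $t$ and avoids $o$. Hence $E$ is, on this polytope, a linear function plus two Lovász extensions of submodular functions. For $H\ge1$, the polytope contains a cube of side $1/2$. We can therefore attain $\Phi(t,D,H)$ within any short positive error with $\tilde O(|D|^2)$ queries.

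Integrating (3) gives $\langle z^+-z^-,x-y\rangle\ge-E(z)$ for all $y\in Q$. Consequently, if the sets $B_t\subseteq W$ are disjoint and $z_t\in\mathcal Z(t,B_t,H)$, then
$$\tfrac12\sum_t(z_t^+-z_t^-)\ \text{ is a cut of depth }\ -\tfrac12\sum_tE(z_t). \tag{4}$$

Let $\psi(D)$ be the maximum of $0$ and the numbers $-u^\pm(S)$ for $\emptyset\ne S\subseteq D$. For disjoint sets $D_j\subseteq W$ and $t\in D_j$, the definitions give
$$\Phi(t,D_j,1)\le2\psi(D_j),\qquad\sum_j\psi(D_j)\le\Delta^++\Delta^-. \tag{5}$$

### Characterization of the distance

We first show that towers on disjoint sets of similar size account for a logarithmic fraction of the distance.

**Lemma 6.** *Suppose that $Q\ne\emptyset$. There are $i\in\{0,\dots,m-1\}$, disjoint sets $D_j\subseteq W$, subsets $C_j\subseteq D_j$, and numbers $\varphi_j\ge0$ such that*
$$2^i\le|C_j|\le|D_j|<2^{i+1},\qquad\sum_j\varphi_j\ge\frac{\mathrm{dist}(x)}m,$$
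*and $\Phi(t,D_j,H_0)\ge\varphi_j$ for every $t\in C_j$.*

*Proof.* By linear programming duality applied to (3), $\mathrm{dist}(x)$ is the maximum of $-\sum_S\lambda_Sg(S)$ over weights $\lambda\ge0$ on the nontrivial sets for which
$$w(v)=\sum_S\lambda_S\big(\mathbf 1_S(v)-\mathbf 1_S(o)\big)\in[-1,1]\quad\text{for all }v\in W.$$
Choose an optimal $\lambda$ of minimum total weight and, subject to this, with $\sum_S\lambda_S|S|^2$ maximum.

Suppose that two incomparable sets in the support intersect and do not cover $V$. Moving equal weight from them to their intersection and union preserves $w$ and the total weight. It does not decrease the objective, and it increases the last sum. Hence no such pair exists. For nonempty $S\subseteq W$, write $\lambda^+_S=\lambda_S$ and $\lambda^-_S=\lambda_{V\setminus S}$. It follows that the sets with $\lambda_S^++\lambda_S^->0$ form a laminar family $\mathcal L$.

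No nonzero weights $\lambda'\ge0$ supported within the support of $\lambda$ can have $w=0$. Indeed, their objective would be nonpositive by (3), because $Q\ne\emptyset$. Subtracting a small multiple of $\lambda'$ would then contradict the minimality of the total weight. In particular, exactly one of $\lambda_S^+$ and $\lambda_S^-$ is positive for each $S\in\mathcal L$.

Define
$$\pi(S)=\sum_{S'\in\mathcal L,\ S'\supseteq S}(\lambda^+_{S'}-\lambda^-_{S'}).$$
We claim that $|\pi(S)|\le1$. Suppose that the maximum of $\pi$ exceeds $1$ and is attained at $S$. An element $v\in S$ in no child of $S$ would have $w(v)=\pi(S)$, so the children partition $S$. By maximality, $\lambda_S^+>0$, and $\lambda^-_{S'}>0$ for every child $S'$. Unit weights on $S$ and on the complements of its children have $w=0$, a contradiction. The lower bound is symmetric.

Divide $\mathcal L$ into $m$ classes according to $\lfloor\log_2|S|\rfloor$. Some class $i$ contributes at least $\mathrm{dist}(x)/m$ to the objective. No member of this class contains two disjoint members of it. Thus the class consists of chains with disjoint largest sets, and each chain consists of consecutive members of $\mathcal L$.

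Discard the chains with negative contribution. For the $j$-th remaining chain, let $C_j$ be its smallest set, $D_j$ its largest set, and $\varphi_j$ its contribution. Put $z^\pm=\sum\lambda_S^\pm\mathbf 1_S$, summing over the chain. Each entry of $z^+-z^-$ is a difference of two numbers, each of which is a value of $\pi$ or zero. It therefore lies in $[-2,2]$. Each weight is at most $2$ for the same reason, so $z^\pm\le2n\le H_0$. Hence $z\in\mathcal Z(t,D_j,H_0)$ for every $t\in C_j$, and $-E(z)=\varphi_j$. □

### Algorithm for deep cuts

The sets $D_j$ are unknown. The next lemma confines the upper half of each tower to a known set. The lower half is then handled at half the height.

**Lemma 7.** *Let $o\in T\subseteq V$ with $|T|\ge2$, let $H\in\{2,4,\dots,H_0\}$, and let $\zeta'>0$ be short. With $\tilde O(n^2)$ queries, we can find disjoint sets $B_t\subseteq W$ with $t\in B_t$, for $t\in T\setminus\{o\}$, such that*
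$$\Phi(t,D,H)\le\Phi(t,D,H/2)+\Phi(t,B_t,H)+4\psi(D)+m\zeta'$$
*for every $D\subseteq W$ with $D\cap T=\{t\}$.*

*Proof.* Label the elements of $T$ by distinct $m$-bit strings. Each bit that is not constant splits $T$ into nonempty sides $T^0$ and $T^1$. Consider the towers of height $H$ whose two vectors equal $H$ on $T^1$ and $0$ on $T^0$. Among them, find a tower $a$ that minimizes $E$ within $\zeta'$. All level sets below $H$ contain $T^1$ and avoid $T^0$. Thus this is a convex problem, and it costs $\tilde O(n^2)$ queries.

The reflection $\bar a=(H-a^-,H-a^+)$ preserves $E$. Hence $\bar a$ is optimal within $\zeta'$ for the problem with the sides exchanged. For $t\in T$, let $a_t$ be whichever of $a$ and $\bar a$ equals $H$ at $t$. Define
$$B_t=\{v\in V\mid a_t^+(v)>H/2\text{ and }a_t^-(v)>H/2\text{ for every nonconstant bit}\}.$$
We have $t\in B_t$. Any two labels differ in some bit, so these sets are disjoint. In particular, $B_t\subseteq W$ for $t\ne o$.

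Let $z\in\mathcal Z(t,D,H)$, and fix a bit. For $0\le\theta<H$, the level set of $a_t^\pm$ contains $t$ and avoids the side opposite to $t$. The level set of $z^\pm$ is empty or has the same two properties. Applying crossing submodularity to the level sets for the sign $+$, and to their complements for the sign $-$, gives
$$E(z\wedge a_t)+E(z\vee a_t)\le E(z)+E(a_t).$$
The tower $z\vee a_t$ agrees with $a_t$ on $T$, so $E(z\vee a_t)\ge E(a_t)-\zeta'$. It follows that $E(z\wedge a_t)\le E(z)+\zeta'$. Moreover, $z\wedge a_t\in\mathcal Z(t,D,H)$.

Start with an optimal tower and take this minimum for every bit. We obtain $z\in\mathcal Z(t,D,H)$ that lies below every $a_t$ and satisfies $-E(z)\ge\Phi(t,D,H)-m\zeta'$. Split the integral defining $-E(z)$ into three ranges.

* The range $[0,H/2]$ contributes $-E(\min\{z,H/2\})\le\Phi(t,D,H/2)$.
* The range $[H/2,H/2+2]$ contributes at most $4\psi(D)$.
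* The remaining range contributes $-E(z')$, where $z'=\max\{z-H/2-2,0\}$. If one vector of $z'$ is positive at $v$, then both vectors of $z$ exceed $H/2$ at $v$, so $v\in B_t$. Hence $z'\in\mathcal Z(t,B_t,H)$, and this contribution is at most $\Phi(t,B_t,H)$. □

*Proof of Lemma 3.* Put $\zeta'=\zeta/(n(m+1)^2)$. First compute cuts of depths $\Delta^+$ and $\Delta^-$ by Lemma 2. Then, for each $i\in\{0,\dots,m-1\}$, perform $\tilde O(1)$ independent trials of the following procedure.

Let $T$ contain $o$ and, independently, each element of $W$ with probability $p=2^{-i-2}$. If $|T|\ge2$, compute the sets $B_t^H$ of Lemma 7 for each $H\in\{2,4,\dots,H_0\}$. Attain each $\Phi(t,B_t^H,H)$ within $\zeta'$, and form the cut (4) for each $H$. Since the sets $B_t^H$ are disjoint for fixed $H$, a trial costs $\tilde O(n^2)$ queries.

Return the deepest cut found, and let $\varphi$ be its depth. Suppose that $Q\neq\emptyset$, and consider a trial with the index $i$ of Lemma 6. Call $j$ *isolated* if $D_j\cap T$ is a single element and this element lies in $C_j$. This has probability at least $|C_j|p(1-|D_j|p)\ge1/8$. The sum of $\varphi_j$ over isolated $j$ is at most $\sum_j\varphi_j$ and has expectation at least $\frac18\sum_j\varphi_j$. It is therefore at least $\frac1{16}\sum_j\varphi_j$ with probability at least $1/16$. With high probability, this happens in some trial.

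In that trial, sum Lemma 7 over the $m+1$ heights and the isolated indices. Using (5), we obtain
$$\frac{\mathrm{dist}(x)}{16m}\le\sum_H\sum_t\Phi(t,B_t^H,H)+(4m+6)(\Delta^++\Delta^-)+nm(m+1)\zeta'.$$
Each inner sum is at most $2\varphi+n\zeta'$, and $\Delta^\pm\le\varphi$. The right-hand side is thus at most $(10m+14)\varphi+\zeta$. The lemma follows with $\alpha=16m(10m+14)$. □

## Rooted Minimizers

It remains to prove Lemma 2. In this section, we develop its main subroutine, which solves many minimization problems together when their solutions are small.

**Lemma 8.** *Let $F$ be a short intersecting submodular function on a set $U$ of at most $n$ elements, with $F(S)\ge|S|$. Let $\emptyset\ne T\subseteq U$ and $k\ge1$ satisfy $k|T|=\tilde O(n)$. Call $t\in T$ good if $\min_{S\ni t}F(S)\le k$. With $\tilde O(n^2)$ queries, we can find the good elements and, for each of them, a set attaining this minimum.*

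### Definitions

We call the elements of $T$ *terminals*. We may assume that $k$ is a power of two. Let $N=\tilde O(n)$ be a power of two with $N\ge\max\{2,|U|,k|T|\}$. For each good $t$, fix a minimizer $X_t\ni t$ for the analysis. Then $|X_t|\le k$, and submodularity gives
$$F(S\cup X_t)\le F(S)\quad\text{for all }S\ni t. \tag{6}$$
For $\eta\ge1$, let $F_\eta(S)=F(S)+(\eta-1)|S|$. We have $\eta|S|\le F_\eta(S)\le\eta F(S)$ and $F_\eta\le F_{2\eta}\le2F_\eta$.

A *scaffold* is a forest on some of the terminals, together with two kinds of subsets of $U$. Each edge $e$ has a *label* $K_e$ that contains its ends. Each tree has a *domain* that contains its vertices and labels. The *$\eta$-length* of $e$ is $F_\eta(K_e)/\eta$. The *$\eta$-cost* of the scaffold is the total $\eta$-length of its edges plus the total size of its domains.

Within a domain $D$, define for nonempty $R\subseteq D$
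$$r_\eta(R)=\min_{R\subseteq S\subseteq D}F_\eta(S),\qquad r_\eta(Y\mid R)=r_\eta(R\cup Y)-r_\eta(R).$$
The function $r_\eta$ is monotone. Taking the union and intersection of minimizers shows that it is intersecting submodular. The maximal minimizer is the *$\eta$-closure* of $R$. We call $R$ *$\eta$-closed* if $F_\eta(R)=r_\eta(R)$.

### Algorithm for batches of minimizations

**Lemma 9.** *Let $\eta\ge1$ be a short power of two, and suppose that we are given a scaffold of $\eta$-cost $\tilde O(N)$. Let each of $R_1,\dots,R_q$ contain a specified vertex $t_i$ and lie in the domain of its tree. Suppose that $r_\eta(R_i)\le\eta\rho$, where $\rho\ge1$ is an integer and $q\rho=\tilde O(N)$. Each of the following tasks takes $\tilde O(N^2)$ queries.*

*(a) Compute the $\eta$-closures of all $R_i$.*

*(b) Suppose that the $R_i$ are $\eta$-closed. Let $A\subseteq U$ and an integer $\tau\in[\eta,\eta\rho]$ satisfy $|A|\tau=\tilde O(\eta N)$. For every $i$ and every $a\in A\setminus R_i$ in the corresponding domain, decide whether $r_{2\eta}(\{a\}\mid R_i)\le\tau$. If so, find a witness, that is, a set $S\supseteq R_i\cup\{a\}$ in that domain with $F_\eta(S)\le F_\eta(R_i)+\tau$.*

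*Proof.* In (a), put $G=F_\eta$, $A=\emptyset$, and $\tau=\eta\rho$. In (b), put $G=F_{2\eta}$. We treat each tree separately. Let $D$ be its domain. For a nonempty set $I$ of its indices and $J\subseteq A\cap D$, let $Z(I,J)$ be the maximal minimizer of
$$G(S)-\tau|S\cap J|\quad\text{over}\quad\bigcup_{i\in I}R_i\subseteq S\subseteq D.$$
If $I\subseteq I'$ and $J\subseteq J'$, then $Z=Z(I,J)$ is contained in $Z'=Z(I',J')$. Indeed, $Z\cap Z'$ is no better than $Z$ for the first objective. By submodularity, $Z\cup Z'$ is no worse than $Z'$ for that objective, and hence also for the second.

Take a walk around the tree that uses each edge twice. Number the sets $R_i$ in the order in which the walk first reaches $t_i$. Place $i$ on the real line at $i\rho$ plus the $\eta$-length of the walk up to that visit. Let $P$ be the largest of these positions. On a second line, place the $j$-th element of $A\cap D$ at $j\tau/\eta$.

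Let $\sigma$ run through the powers of two, from the first one exceeding all positions down to the largest one that is at most $\tau/\eta$. Thus $\tau/\eta<2\sigma$ throughout. The half-open dyadic intervals of length $\sigma$ divide the indices into nonempty cells $I$, and $A\cap D$ into nonempty cells $J$. If $A\cap D=\emptyset$, we use the single cell $J=\emptyset$. For every pair of cells, compute $Z(I,J)$. Below the first level, search only within the solution for the parent pair.

We next bound the sizes of the solutions. The closures of the $R_i$ for $i\in I$, together with the labels on the walk between them, form a connected family of total $F_\eta$-value at most $\eta(\sigma+\rho)$. By (1), its union has $G$-value at most $2\eta(\sigma+\rho)$. Also, $\tau|J|\le\eta\sigma+\tau\le3\eta\sigma$. Hence
$$|Z(I,J)|\le2(\sigma+\rho)+\tau|J|/\eta.$$
This is at most $7\sigma$ if $|I|\ge2$, since then $\rho\le\sigma$. It is at most $6\sigma$ in task (a). In task (b) with $I=\{i\}$, closedness gives
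$$\eta|Z\setminus R_i|\le F_{2\eta}(Z)-F_{2\eta}(R_i)\le\tau|J|\le3\eta\sigma.$$

Consequently, every problem at a level $\sigma$ below the first has at most $\min\{|D|,14\sigma\}$ free elements. The squares of these numbers sum to at most
$$\Big(1+\frac P\sigma\Big)\Big(1+\frac{|A|\tau}{\eta\sigma}\Big)\min\{|D|,14\sigma\}^2\le(|D|+14P)\Big(|D|+\frac{14|A|\tau}\eta\Big).$$
The right-hand side also bounds the first level. Its second factor is $\tilde O(N)$, and its first factor sums to $\tilde O(N)$ over the trees. There are $\tilde O(1)$ levels, which proves the query bound.

At the last level, every nonempty cell is a singleton. In (a), $Z(\{i\},\emptyset)$ is the closure. In (b), $R_i$ is also $2\eta$-closed. Thus $a\in Z(\{i\},\{a\})$ if and only if $r_{2\eta}(\{a\}\mid R_i)\le\tau$, and in that case this set is a witness. □

### Algorithm for rooted minimizers

*Proof of Lemma 8.* We start with a short power of two $\eta\ge\max_SF(S)$ and halve it repeatedly. At the beginning of scale $\eta$, we have a scaffold with three properties.

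1. Its $\eta$-cost is $\tilde O(N)$, with the same bound at every scale.
2. Every vertex $t$ satisfies $r_\eta(\{t\})\le2\eta k$.
3. Every good terminal $t$ is a vertex, and its domain contains $X_t$.

Initially, we take any tree on $T$ with domain $U$, and label each edge by its two ends.

At each scale, compute the closures of the vertices by Lemma 9(a). If $\eta=1$, property 3 shows that we are done. Otherwise, declare $t$ *active* if $r_\eta(\{t\})\le\eta k$. Every good terminal is active. We construct a new forest $\mathcal F$ on these terminals, starting with no edges.

During the construction, Lemma 9 is applied to a *working scaffold*. Initially this is the old scaffold. Whenever a new edge joins two of its trees, we add that edge and unite their domains. Thus each tree of $\mathcal F$ lies within a working tree, and its labels will lie in the corresponding domain.

Put $L=8\log_2N$. Let $\ell=\tilde O(1)$ be a sufficiently large number of passes, and put $\kappa=\ell(1+\log_2N)$. We process the levels $s=k,2k,\dots,N$. At the beginning of level $s$, at most $2\kappa N/s$ trees of $\mathcal F$ contain active terminals. Each earlier level has added $\eta$-length at most $4\kappa(1+\kappa L)N$. Both statements hold for $s=k$. Put $\rho=s(1+\kappa L)$.

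*Forming pieces.* Walk around each tree of $\mathcal F$ that contains active terminals. Group these terminals by the intervals of $\eta$-length $s$ in which they are first visited. This gives $\tilde O(N/s)$ groups, which we call *pieces*. Each piece has $r_\eta$-value at most $\eta s$. For a singleton this follows from $k\le s$, and otherwise it follows from (1).

*Growing pieces.* For each piece, let $R$ be its $\eta$-closure. Perform $\ell$ passes. Each pass has one step for each $b=N/s,2N/s,\dots,N$, as follows.

* Choose a set $A$ common to all pieces. It consists of $b$ independent uniform samples from $U$ if $b<N$, and it equals $U$ if $b=N$. Put $\tau=L\eta N/b$.
* Each piece *accepts* those $a\in A\setminus R$ in its working domain that satisfy $r_{2\eta}(\{a\}\mid R)\le\tau$.
* A piece that accepts more than $bs/N$ elements *overflows* and stops growing at this level. Every other piece adds its accepted elements to $R$ and takes the $\eta$-closure.

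By the witnesses and the submodularity of $r_\eta$, a step increases $F_\eta(R)$ by at most $(bs/N)\tau=L\eta s$. There are at most $\kappa$ steps, and $\tau\le L\eta s$. Hence all sets $R$ and all witnesses have $F_\eta$-value at most $\eta\rho$. Lemma 9 implements each step with $\tilde O(N^2)$ queries.

If a piece never overflows, we record its final set $R$ and make its terminals inactive. No piece overflows when $s=N$, so every terminal eventually becomes inactive.

*Joining trees.* From each tree of $\mathcal F$ that still has active terminals, select one piece that overflowed. For each step, consider the selected pieces that overflowed in that step. Choose a maximal subfamily whose accepted sets in that step are disjoint, and call its members *leaders*. Since $|A|\le b$, there are at most $N/s$ leaders per step.

Every other selected piece shares an accepted element with a leader. Join a terminal of the piece to a terminal of that leader. Label this edge by the union of the two witnesses for the shared element. By (1), its $\eta$-length is at most $2\rho$. The graph $\mathcal F$ remains a forest, and the added length is at most $(2\kappa N/s)\cdot2\rho$. At most $\kappa N/s$ trees with active terminals remain. This proves the two statements for level $2s$.

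*The new scaffold.* Give each tree of $\mathcal F$, as its domain, the union of its labels and the recorded sets of its pieces. A recorded set has at most $\rho$ elements, and the size of a label is at most its $\eta$-length. Hence the new $\eta$-cost is $\tilde O(N)$, with a bound that does not depend on the old cost. The $(\eta/2)$-cost is at most twice as large, which gives property 1.

Closures grow when the set or the domain grows, by the monotonicity argument in Lemma 9. Thus the recorded set of a terminal contains the closure that certified it as active. This gives property 2.

*Preserving minimizers.* It remains to prove property 3. Fix a level and a good active terminal $t$. Consider the growth of its piece with the overflow rule ignored. It suffices to show that this process ends with $X_t\subseteq R$ with high probability, since it agrees with the actual process whenever the piece does not overflow.

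The working domain is fixed during the growth and contains $X_t$. Write $r=r_{2\eta}$, and let $y=|X_t\setminus R|$ at the beginning of a pass. Applying (6) to a minimizer defining $r(R)$ shows that, throughout the pass,
$$r(X_t\mid R)\le2\eta y. \tag{7}$$
Call $v\in X_t$ *lost* in this pass once $r(\{v\}\mid R)>\tau$ at the beginning of a step. Nothing is lost at the first step, because there $\tau=L\eta s\ge2\eta k$.

Consider a step with $b<N$, and condition on the past. Let $Y$ be the elements of $X_t$ not yet lost. Let $R^{(j)}$ consist of $R$ and those of the first $j$ samples that lie in $Y$. For $0\le j<b$, submodularity gives
$$\mathbb E\big[r(R^{(j+1)})-r(R^{(j)})\big]=\frac1{|U|}\,\mathbb E\sum_{v\in Y}r(\{v\}\mid R^{(j)})\ge\frac1N\,\mathbb E\sum_{v\in Y}r(\{v\}\mid R^{(b)}).$$
The set $R'$ obtained in this step contains $R^{(b)}$. Summing over $j$ and using (7), we obtain
$$\mathbb E\sum_{v\in Y}r(\{v\}\mid R')\le\frac{2\eta yN}b.$$
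The next threshold is $L\eta N/(2b)$, so at most $4y/L$ elements become lost in expectation. Over the whole pass, at most $y/2$ are lost in expectation. In the last step $A=U$, so every element that is not lost ends in $R$.

Each pass therefore halves the expected size of $X_t\setminus R$. After $\ell$ passes, this set is nonempty with probability at most $k2^{-\ell}$. A union bound over terminals, levels, and scales proves property 3. There are $\tilde O(1)$ applications of Lemma 9 in total. □

## Minimum Partitions

In this section, we prove Lemma 2. We use rooted minimizers to solve a packing problem approximately, and then reduce the error geometrically.

### Algorithm for packing

**Lemma 10.** *Let $G$ be a short intersecting submodular function on $U$, with $|U|\le n$ and $G(S)\ge|S|$. Let $A\subseteq U$ and an integer $\theta\ge2$ satisfy $\theta|A|=\tilde O(n)$. With $\tilde O(n^2)$ queries, we can find $A'\subseteq A$ such that $\theta|S\cap A'|\le4G(S)$ for every nonempty $S$. We also obtain a family that covers $A\setminus A'$ and has total $G$-value at most $\theta|A|$.*

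*Proof.* Assume that $A\ne\emptyset$. Put $\Lambda_0=\theta|A|$, $d=\lceil\log_2\Lambda_0\rceil$, $\Lambda_i=\Lambda_0/2^i$, and $c_i=1-i/(2d)$. Starting from $A'=A$, we delete elements so that, after stage $i$,
$$c_i\theta|S\cap A'|\le G(S)+\Lambda_i\quad\text{for all nonempty }S. \tag{8}$$
This holds for $i=0$. For $i=d$, it gives the desired inequality because $\Lambda_d\le1\le G(S)$.

In stage $i$, let
$$F(S)=G(S)+\Lambda_{i-1}-c_i\theta|S\cap A'|.$$
A set violates (8) exactly when $F(S)<\Lambda_i$. The previous stage gives $F(S)\ge(1-c_i/c_{i-1})G(S)\ge|S|/(2d)$.

Draw $\tilde O(2^i)$ independent uniform samples from $A$ and process them in order. If the sample $t$ lies in a violating set, take the minimal minimizer $S$ of the current $F$ among sets containing $t$. Add $S$ to the family and delete its elements from $A'$. Just before the deletion, $G(S)<\theta|S\cap A'|$. This gives the bound on the total value of the family.

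Let $\beta$ be the number of elements of $A'$ that lie in violating sets. This number never increases. A sample hits one of these elements with probability $\beta/|A|$, and then at least $\Lambda_i/\theta$ of them are deleted. Each sample thus multiplies $\mathbb E\beta$ by at most $1-2^{-i}$. With high probability, $\beta=0$ at the end of the stage. Every violating set meets $A'$, so (8) then holds.

To implement the stage, apply Lemma 8 at its beginning to $2dF$, with the samples as terminals and $k=2d\Lambda_i$. The number of samples times $k$ is $\tilde O(n)$. Deletions add a nonnegative modular function to $F$. Hence a terminal that is not good never lies in a violating set during this stage.

For a good terminal $t$, let $X_t$ be the returned set. Intersecting a set containing $t$ with $X_t$ increases neither its initial $F$-value nor the added modular term. The required minimal minimizer therefore lies in $X_t$. Since $|X_t|\le\min\{k,n\}$, it costs $\tilde O(kn)$ queries. The total is $\tilde O(n^2)$. □

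### Algorithm for partitions

*Proof of Lemma 2.* Let $U$ be the ground set. Replace each $u(\{v\})$ by $\min\{u(\{v\}),0\}$, which preserves intersecting submodularity. It suffices to find a partition of $U$ of minimum total value, and then discard the singletons whose values were lowered. Scale $u$ to be integer-valued, with $|u|\le M'$, and call the minimum $\mathrm{OPT}$.

We maintain a vector $x$ with $x(S)\le u(S)$ for all nonempty $S$, and an upper bound $\Gamma$ on the gap $\gamma=\mathrm{OPT}-x(U)\ge0$. Initially, $x=-M'\mathbf 1_U$ and $\Gamma=2nM'$. Fix an integer $J=O(\log n)$ with $2^J>68Jn$.

In one round, put
$$\eta=\frac\Gamma{16Jn},\qquad G(S)=\frac{u(S)-x(S)}\eta+|S|.$$
The minimum total $G$-value of a partition is $\mu=\gamma/\eta+|U|\le17Jn$. Let $A_0=U$. For $j=1,\dots,J$, obtain $A_j$ from $A_{j-1}$ by Lemma 10 with $\theta=2^j$. We have
$$2^j|S\cap A_j|\le4G(S)\quad\text{for all nonempty }S, \tag{9}$$
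which also holds for $j=0$. Summing over an optimal partition gives $2^j|A_j|\le4\mu$. This shows inductively that each call satisfies the size condition of Lemma 10. It also shows that $A_J=\emptyset$.

The returned families therefore cover $U$. Merge intersecting members until they form a partition $\mathcal S$. By (1),
$$\mu\le\sum_{S\in\mathcal S}G(S)\le2\sum_{j=0}^{J-1}2^j|A_j|\le8J\mu. \tag{10}$$
Choose $j$ that maximizes $2^j|A_j|$, and put $y=2^{j-2}\mathbf 1_{A_j}$. By (9) and (10), $y(S)\le G(S)$ and $y(U)\ge\mu/(8J)$. Hence $x'=x+\eta(y-\mathbf 1_U)$ satisfies $x'(S)\le u(S)$ for all nonempty $S$. Its gap is at most
$$\gamma-\frac{\eta\mu}{8J}+\eta n\le\Big(1-\frac1{8J}\Big)\gamma+\frac\Gamma{16J}\le\Big(1-\frac1{16J}\Big)\Gamma.$$
We continue with $x'$ and this new bound.

By (10), the partition found in the round satisfies
$$\sum_{S\in\mathcal S}u(S)-\mathrm{OPT}\le\sum_{S\in\mathcal S}\big(u(S)-x(S)\big)\le8J\eta\mu\le9J\Gamma.$$
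After $\tilde O(1)$ rounds this is less than $1$, so the partition is optimal. Each round adds $O(\log n)$ bits to the common denominator, and hence all functions remain short. □

## Conclusion

We showed that the strong least core value of an integer-valued supermodular game can be computed exactly by a randomized algorithm with $n^2\,\mathrm{polylog}(nM)$ queries. For games with values bounded by $n^c$, where $c\ge2$ is fixed, the randomized query complexity is therefore $\tilde\Theta(n^2)$. The upper bound extends to positive integer-valued crossing supermodular penalties. We leave open whether the dependence on $M$ or the randomization can be removed, and whether a value division lying exactly in the strong least core can be found within the same bound.
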